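\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}

\newcommand{\HRS}{\mbox{HRS}}
\newcommand{\HRIC}{\mbox{HRIC}}
\newcommand{\Size}[1]{\operatorname{size}(#1)}
\newcommand{\Capa}[1]{\operatorname{cap}(#1)}
\newcommand{\Res}[2]{\operatorname{res}(#1,#2)}
\newcommand{\Lost}[1]{\operatorname{lost}(#1)}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Hospitals/Residents with Sizes: Coalition Stability Can Fail
  at All Hospitals but One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hu and Plaxton recently showed that an instance of
\emph{Hospitals/Residents with Sizes} need not have a
coalition-stable assignment, and that deciding whether it has one is
NP-hard. Their counterexample forces a blocking coalition at one
hospital out of three. We ask how far this fraction can be raised. For
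every $m\ge2$, we construct an instance with $m$ hospitals in which
every assignment has blocking coalitions at $m-1$ or more hospitals,
which is best possible. When sizes are written in binary, it is NP-hard
to distinguish such instances from those with a
unitwise-coalition-stable assignment. The construction uses resident
sizes $2^{O(m)}$, and we prove that sizes $2^{m^{\Omega(1)}}$ are
necessary: if all sizes are at most $k$, where $k\ge2$, then some
assignment keeps $\Omega(m/\log^9k)$ hospitals out of all blocking
coalitions and blocking pairs. Thus the fraction of the hospitals that
can always be kept unblocked is $(\log k)^{-\Theta(1)}$ as $k$ grows.
For inseparable couples ($k=2$), the fraction lies between $1/4$ and
$1/2$, and $1/4$ can be achieved in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the hospitals and residents problem of Gale and
Shapley~\cite{Gale1962}, residents and hospitals rank one another, and
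each resident is to be placed in at most one hospital. McDermid and
Manlove~\cite{McDermid2010} study the extension called
\emph{Hospitals/Residents with Sizes} ($\HRS$). Here each resident has
a positive integer size, and the capacity of a hospital bounds the
total size of its residents. The case of sizes 1 and 2 is called
\emph{Hospitals/Residents with Inseparable Couples} ($\HRIC$).

Several notions of stability have been defined for $\HRS$. Under pair
stability~\cite{McDermid2010}, a hospital may block by admitting one
resident and dismissing any number of worse ones. Under coalition
stability, due to Rodr\'{i}guez and Manlove~\cite{Rodriguez2025}, it
may admit a set of residents and dismiss a set of worse ones, as long
as its occupancy does not drop. First-coalition
stability~\cite{Rodriguez2025} and unitwise-coalition
stability~\cite{Hu2026} are implied by pair stability and imply
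coalition stability. A still weaker notion, pair-size stability, can
always be achieved~\cite{Balasundaram2025,Rodriguez2025}. Hu and
Plaxton~\cite{Hu2026} show that coalition stability cannot: they give
an $\HRIC$ instance with three hospitals and no coalition-stable
assignment, and they prove that the existence question is NP-hard.

In their analysis, Hu and Plaxton call an assignment $H$-stable if no
blocking coalition involves a hospital of the set $H$. This suggests a
measure of how badly stability can fail. For an instance $I$, let
$u(I)$ be the largest cardinality of a set $H$ for which $I$ has an
$H$-stable assignment. Disjoint copies of their counterexample give
instances with $m$ hospitals and $u(I)\le2m/3$. For pair stability,
copies of the two-hospital counterexample of~\cite{McDermid2010} give
the corresponding bound $m/2$. We know of no earlier example in which
the fraction tends to zero. Nor do we know of an earlier guarantee of a
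constant fraction, even for $\HRIC$.

In the present paper, we show that for every $m\ge2$ there is an
instance with $m$ hospitals and $u(I)=1$ (Theorem~\ref{thm:one}). A
single hospital can always be kept unblocked, so this is optimal.
Moreover, for sizes written in binary, it is NP-hard to distinguish
$u(I)=1$ from $u(I)=m$ (Theorem~\ref{thm:gap}). In both results each
resident lists at most two hospitals.

These instances have resident sizes exponential in $m$, and most of our
work goes into showing that large sizes are unavoidable. For $k\ge2$,
let $f(k)$ be the infimum of $u(I)/m$ over all instances with sizes at
most $k$, where $m$ is the number of hospitals of $I$. No bound is
placed on capacities or list lengths. Theorems~\ref{thm:one}
and~\ref{thm:bounded} give
\[
  \Omega(1/\log^9k)\ \le\ f(k)\ \le\ O(1/\log k).
\]
The lower bound is an existence result. For $\HRIC$, a separate
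argument gives $1/4\le f(2)\le1/2$, with a polynomial-time algorithm
for the lower bound (Theorem~\ref{thm:couples}). We prove the upper
bounds for coalition stability and the lower bounds for pair stability.
Hence the bounds on $f$ also hold for pair, first-coalition, and
unitwise-coalition stability.

Our negative results rest on two ideas. The first is an unstable gadget
with only two hospitals. As in the gadget of~\cite{Hu2026}, two single
residents can displace a couple, which can in turn displace a worse
single resident. The second idea is that one hospital can take part in
many gadgets at once if the gadgets have very different scales, much
as one number encodes many constraints in reductions to \textsc{Subset
Sum}~\cite{Karp1972}. We can therefore place a gadget on every pair of
hospitals.

The difficulty in proving a polylogarithmic lower bound is that a
hospital may compete with about $k$ others, and losing one unit-size
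resident to any of them can change which residents fit. Keeping only
hospitals that do not compete would cost a factor polynomial in $k$.
We show instead that the relevant part of a hospital's choice can be
described by $O(\log^2k)$ bits. The choice therefore reveals little
about a random $O(1/\log^2k)$ fraction of the competitors. The
remaining competitors, which we allow to be blocked, can then usually
be given residents that make the choice correct. The entropy
calculation is a standard one, related to Shearer's
lemma~\cite{Chung1986} and to parallel repetition~\cite{Raz1998}.

Other ways of measuring instability have been studied. Dean et
al.~\cite{Dean2006} obtain stability for sized residents by exceeding
capacities. Nguyen and Vohra~\cite{Nguyen2018} perturb capacities in
markets with couples; like us, they start from a fractional solution
given by a fixed-point argument. We never change a capacity. For
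couples with joint preference lists, minimizing the number of blocking
pairs is studied in~\cite{Csaji2023,Manlove2016}. The closest questions
to ours have been asked for one-to-one markets. Glitzner et
al.~\cite{Glitzner2026a} seek matchings in which a prescribed set of
agents does not block, and Glitzner and Manlove~\cite{Glitzner2026b}
study the largest number of blocking pairs at a single agent.

\section{Preliminaries}
\label{sec:prelim}

An $\HRS$ instance has finitely many residents $r$, each with a
positive integer size $\Size{r}$, and finitely many hospitals $h$, each
with a positive integer capacity $\Capa{h}$. The size of a set of
residents is the sum of their sizes. Acceptability is mutual, and each
agent strictly ranks the agents acceptable to it. We may assume that
$\Size{r}\le\Capa{h}$ for every acceptable pair, since other pairs can
neither be assigned nor block. An assignment $\mu$ places each resident
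in at most one acceptable hospital so that, for each $h$, the set
$\Res{\mu}{h}$ of residents placed in $h$ has size at most $\Capa{h}$.
If equality holds, $h$ is \emph{full}.

A resident $r$ \emph{desires} an acceptable hospital $h$ under $\mu$ if
$r$ is unassigned or prefers $h$ to its own hospital. An
\emph{exchange} at $h$ is a pair $(R,R')$ such that $R$ is a nonempty
set of residents who desire $h$, $R'\subseteq\Res{\mu}{h}$, and
\[
  \Size{R'}\le\Size{R}\le\Size{R'}+\Capa{h}-\Size{\Res{\mu}{h}}.
\]
The exchange is \emph{blocking} if $h$ prefers every member of $R$ to
every member of $R'$; in this case $(R,h)$ is a blocking coalition. The
exchange is \emph{unitwise-blocking} if
$\Size{R\cap\Pi}\ge\Size{R'\cap\Pi}$ for every prefix $\Pi$ of the list
of $h$. This restates the condition of~\cite{Hu2026} that $h$ prefers
the $i$th best unit of $R$ to the $i$th best unit of $R'$ for all
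$i\le\Size{R'}$. Every blocking exchange is unitwise-blocking.

A hospital is \emph{unblocked} if there is no blocking exchange at it,
so $u(I)$ is the largest number of unblocked hospitals under any
assignment of $I$. An assignment is \emph{coalition-stable} (resp.,
\emph{unitwise-coalition-stable}) if it has no blocking (resp.,
unitwise-blocking) exchange.

A hospital $h$ is \emph{content} under $\mu$ if every resident $r$ who
desires $h$ satisfies
\[
  \Size{r}+\Size{\{r'\in\Res{\mu}{h}\mid
  \mbox{$h$ prefers $r'$ to $r$}\}}>\Capa{h}.
\]
This says that $h$ is in no blocking pair in the sense
of~\cite{McDermid2010}. In a unitwise-blocking exchange, $h$ prefers
the best member of $R$ to all of $R'$, so that member violates the
inequality. Hence a content hospital is unblocked. We can make any one
hospital content by letting it go down its list and take each resident
who still fits, with the other hospitals left empty. Thus $u(I)\ge1$.

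Besides Hall's theorem and the Chernoff bound, we use three known
results.
\begin{enumerate}
\item Stable matchings with quotas~\cite{Baiou2000}. Suppose each
  vertex of a bipartite graph has a positive integer quota and
  strictly ranks its neighbors. In polynomial time we can find a set
  of edges that respects the quotas and such that every omitted edge
  has an endpoint whose quota is filled by partners it prefers to the
  other endpoint.
\item The local lemma~\cite{Alon2016}. Suppose each of finitely many
  events is determined by a subset of some independent random
  variables, has probability at most $\beta$, and shares variables with
  at most $\Delta$ of the events, itself included. If
  $e\beta\Delta\le1$, then with positive probability none of the events
  occurs.
\item Kakutani's theorem~\cite{Kakutani1941}. A correspondence from a
  nonempty compact convex subset of $\mathbb{R}^n$ to itself has a
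  fixed point if it has a closed graph and nonempty convex values.
\end{enumerate}

Both of our positive results start from the following assignment.

\begin{lemma}
\label{lem:base}
Let all sizes be at most $k$, and let $\theta\ge k$. In polynomial time
we can find an assignment $\mu_0$ such that, whenever $r$ desires $h$
under $\mu_0$, the following conditions hold: (1) $h$ prefers every
member of $\Res{\mu_0}{h}$ to $r$; (2) the unused capacity of $h$ is
less than $\theta$; (3) if $\theta\ge2k$, then the unused capacity of
$h$ is at least $\Size{r}$.
\end{lemma}
\begin{proof}
Start with the empty assignment. As long as some desired hospital has
unused capacity at least $\theta$, move to it its favorite among the
residents who desire it. Residents only improve, so each acceptable
pair is used at most once, and the set of residents who desire a given
hospital only shrinks. This gives termination and~(1), and the stopping
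rule gives~(2). Suppose $\theta\ge2k$. If $h$ never receives a
resident, its unused capacity is $\Capa{h}\ge\Size{r}$. Otherwise its
unused capacity is at least $k$ after the last arrival and does not
decrease later. This gives~(3).
\end{proof}

We also need the following consequence of the chain rule for entropy.

\begin{lemma}
\label{lem:entropy}
Let $Y=(Y_1,\ldots,Y_n)$ have independent coordinates with finite
ranges, and let $F$ be a function with at most $N$ values. Let $Y^*$ be
an independent copy of $Y$. Let $S$ be independent of $(Y,Y^*)$ and
contain each index with probability $p$. Then with probability at least
$1-p\ln N$, there is a $y$ in the support of $Y$ such that $F(y)=F(Y)$
and $y_i=Y_i^*$ for all $i$ in $S$.
\end{lemma}
\begin{proof}
We write $\Ent$ for entropy and $\mathrm{I}$ for mutual information,
using natural logarithms. Fix $S$, and let $\beta_S$ be the probability
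that a suitable $y$ exists, that is, that $(F(Y),Y^*_S)$ lies in the
support of $(F(Y),Y_S)$. The law of the former pair is the product of
the marginals of the latter. Hence Jensen's inequality gives
\[
  \mathrm{I}(F(Y);Y_S)\ge-\ln\beta_S\ge1-\beta_S.
\]
Let $\eta_i=\Ent(Y_i)-\Ent(Y_i\mid F(Y),Y_1,\ldots,Y_{i-1})$. The $Y_i$
are independent and conditioning does not increase entropy, so the
chain rule gives $\mathrm{I}(F(Y);Y_S)\le\sum_{i\in S}\eta_i$ and
$\sum_i\eta_i=\mathrm{I}(F(Y);Y)\le\ln N$. Averaging over $S$ completes
the proof.
\end{proof}

\section{Building Blocks}
\label{sec:blocks}

This section describes two gadgets, each with two hospitals $\sigma$
and $\tau$. We call such an instance \emph{filling} if each hospital is
full whenever it is unblocked, even if the assignment is allowed to
exceed the capacity of the other hospital.

\subsection{Unstable Gadget}
\label{sec:unstable}

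The unstable gadget is the $\HRIC$ instance of
Table~\ref{tab:unstable}. Its residents have total size~6.

\begin{table}[h]
\centering
\begin{tabular}{ccl@{\qquad}ccl}
\toprule
resident & size & preferences & hospital & capacity & preferences\\
\midrule
$x_1,x_2$ & 1 & $\tau\quad\sigma$ & $\sigma$ & 3 &
  $x_1\quad x_2\quad y_1\quad z\quad y_2$\\
$y_1,y_2$ & 1 & $\sigma\quad\tau$ & $\tau$ & 2 &
  $y_1\quad y_2\quad x_1\quad x_2$\\
$z$ & 2 & $\sigma$ & & &\\
\bottomrule\\
\end{tabular}
\caption{The unstable gadget. Each list runs from best to worst.}
\label{tab:unstable}
\end{table}

\begin{lemma}
\label{lem:unstable}
The unstable gadget is filling and has no coalition-stable assignment.
\end{lemma}
\begin{proof}
Fix an assignment. Let $i$ be the number of residents in $\{x_1,x_2\}$
not assigned to $\tau$, and let $j$ be the number in $\{y_1,y_2\}$ not
assigned to $\sigma$. Call a resident available to a hospital if it is
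assigned to that hospital or desires it. The size-1 residents held by
an unblocked hospital are its best available ones, and it leaves one
out only if it is full.

Suppose $\tau$ is unblocked. Its available residents are $x_1$, $x_2$,
and $j$ members of $\{y_1,y_2\}$. Thus it holds those $j$ residents and
$2-j$ members of $\{x_1,x_2\}$. Hence $\tau$ is full and $i=j$.

Suppose $\sigma$ is unblocked. Its available residents are $y_1$, $z$,
$y_2$, and $i$ members of $\{x_1,x_2\}$. We consider three cases.

Case~1: $i=0$. If $\sigma$ does not hold $z$, then it holds
$\{y_1,y_2\}$, and $(\{z\},\{y_2\})$ is a blocking exchange. So
$\sigma$ holds $\{y_1,z\}$, and $j=1$.

Case~2: $i=1$. Let $x$ be the available member of $\{x_1,x_2\}$. Then
$\sigma$ holds $\{x,z\}$ or $\{x,y_1,y_2\}$, and $j$ is 2 or 0.

Case~3: $i=2$. If $\sigma$ holds $z$, then it holds $\{x_1,z\}$, and
$(\{x_2,y_1\},\{z\})$ is a blocking exchange. So $\sigma$ holds
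$\{x_1,x_2,y_1\}$, and $j=1$.

In each case $\sigma$ is full and $i\ne j$. Hence the two hospitals are
not both unblocked. The argument for each hospital does not use the
capacity of the other, so the gadget is filling.
\end{proof}

\subsection{Subset-Sum Gadget}
\label{sec:subset}

An instance of the NP-complete problem \textsc{Subset
Sum}~\cite{Karp1972} consists of positive integers
$\alpha_1,\ldots,\alpha_n\le T$ written in binary. A solution is a set
$V$ of indices with $\sum_{i\in V}\alpha_i=T$. To obtain the subset-sum
gadget, we add to the unstable gadget a resident $w$ of size $9T-3$ and
residents $v_1,\ldots,v_n$ with $\Size{v_i}=9\alpha_i$. The new
residents find only $\sigma$ acceptable. We put $w,v_1,\ldots,v_n$, in
that order, at the front of the list of $\sigma$, and we set
$\Capa{\sigma}=9T$.

\begin{lemma}
\label{lem:subset-if}
If there is a solution, then the subset-sum gadget has a
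unitwise-coalition-stable assignment.
\end{lemma}
\begin{proof}
Let $V$ be the solution with the lexicographically largest incidence
vector. Assign $\{v_i\mid i\in V\}$ to $\sigma$ and $\{y_1,y_2\}$ to
$\tau$. Then $\tau$ is content. Suppose $(R,R')$ is a unitwise-blocking
exchange at $\sigma$. Since $\sigma$ is full, $\Size{R}=\Size{R'}$. The
prefix ending at $v_n$ contains $R'$, so it also contains $R$. Since
$\Size{R}$ is a multiple of 9, $w$ is not in $R$. Thus the exchange
produces another solution. The best member of $R\cup R'$ is in $R$, so
the new solution is lexicographically larger than $V$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:subset-only-if}
The subset-sum gadget is filling. If it has a coalition-stable
assignment, then there is a solution.
\end{lemma}
\begin{proof}
The argument for $\tau$ in Lemma~\ref{lem:unstable} is unchanged.
Suppose $\sigma$ is unblocked.

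Case~1: $\sigma$ holds $w$. Then it holds no $v_i$ and has three units
of capacity for the residents of the unstable gadget. By the proof of
Lemma~\ref{lem:unstable}, $\sigma$ is full and the assignment is not
coalition-stable.

Case~2: $\sigma$ does not hold $w$. Then its residents have total size
more than $9T-3$, since otherwise $w$ could replace all of them. The
residents $v_i$ among them therefore have total size more than $9T-9$,
and hence exactly $9T$. So $\sigma$ is full and there is a solution.
\end{proof}

\section{Blocking All Hospitals but One}
\label{sec:negative}

\subsection{Transformation}
\label{sec:transform}

Let $J$ be a filling instance, let $m\ge2$, and let $W$ be an integer
larger than both capacities of $J$ and larger than the total size of
its residents. We define an instance $J^{(m)}$ with hospitals
$h_1,\ldots,h_m$. For each pair $i<j$, we take a copy of $J$ with its
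own residents, in which $h_i$ plays the role of $\sigma$ and $h_j$ that
of $\tau$. The \emph{level} of the copy is $\ell=(i+j)\bmod m$, and we
multiply its sizes and capacities by $W^\ell$. The $m-1$ copies at any
one hospital have distinct levels.

The scaled capacity of a hospital in a copy is called the \emph{share}
of that copy at that hospital. The capacity of a hospital in $J^{(m)}$
is the sum of these shares. Its preference list is the concatenation of
its lists in the copies, in decreasing order of level. Since
$(W-1)\sum_{i<\ell}W^i<W^\ell$, we have the following property.
\begin{quote}
$(*)$ At any hospital, the copies of level less than $\ell$ have total
share less than $W^\ell$ and total resident size less than $W^\ell$.
\end{quote}

\begin{lemma}
\label{lem:stack-if}
If $J$ has a unitwise-coalition-stable assignment, then so does
$J^{(m)}$.
\end{lemma}
\begin{proof}
Use the given assignment in every copy. Since $J$ is filling, all
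hospitals are full. Suppose $(R,R')$ is a unitwise-blocking exchange at
$h$, so that $\Size{R}=\Size{R'}$. Let $\ell$ be the highest level that
occurs in $R\cup R'$, and let $R_\ell$ and $R'_\ell$ be the parts of $R$
and $R'$ at that level. The difference $\Size{R_\ell}-\Size{R'_\ell}$
is a multiple of $W^\ell$. By $(*)$ its absolute value is less than
$W^\ell$, so it is zero. Hence $(R_\ell,R'_\ell)$ is a
unitwise-blocking exchange within one copy, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:stack-only-if}
If $u(J^{(m)})\ge2$, then $J$ has a coalition-stable assignment.
\end{lemma}
\begin{proof}
Let $h$ be unblocked under an assignment $\mu$ of $J^{(m)}$. We claim
that each copy at $h$ uses exactly its share at $h$, and that $h$ is
unblocked within that copy. The lemma follows by restricting $\mu$ to
the copy that joins two unblocked hospitals.

We prove the claim by downward induction on the level. Consider a copy
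with level $\ell$ and share $qW^\ell$ at $h$. The higher copies use
exactly their shares. So by $(*)$ this copy uses less than
$(q+1)W^\ell$ units at $h$, and hence at most $qW^\ell$.

Suppose $(R,R')$ is a blocking exchange at $h$ within the copy. If
$\Size{R}=\Size{R'}$, it is also a blocking exchange in $J^{(m)}$.
Otherwise $\Size{R}\ge\Size{R'}+W^\ell$. In that case, let $R''$
consist of $R'$ and all residents of $h$ from lower levels. Then $h$
prefers every member of $R$ to every member of $R''$, and
$\Size{R''}\le\Size{R}$ by $(*)$. After $R$ replaces $R''$, no copy
exceeds its share at $h$. So $(R,R'')$ is a blocking exchange in
$J^{(m)}$.

Both alternatives contradict the choice of $h$. Thus $h$ is unblocked
within the copy. Since $J$ is filling, the copy uses exactly its share.
\end{proof}

\subsection{Consequences}

\begin{theorem}
\label{thm:one}
For every $m\ge2$, there is an $\HRS$ instance with $m$ hospitals in
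which every assignment leaves at most one hospital unblocked. Each
resident lists at most two hospitals, and each size is a power of two
not exceeding $2^{3m-2}$.
\end{theorem}
\begin{proof}
Apply the transformation to the unstable gadget with $W=8$, and use
Lemmas~\ref{lem:unstable} and~\ref{lem:stack-only-if}.
\end{proof}

For $k\ge16$, taking $m=\lfloor(\log_2k+2)/3\rfloor$ gives
$f(k)\le1/m=O(1/\log k)$.

\begin{theorem}
\label{thm:gap}
Fix $m\ge2$, and consider $\HRS$ instances $I$ with $m$ hospitals,
resident lists of length at most two, and sizes and capacities written
in binary. It is NP-hard to distinguish the case that $I$ has a
unitwise-coalition-stable assignment, and hence $u(I)=m$, from the case
that $u(I)=1$.
\end{theorem}
\begin{proof}
Apply the transformation to the subset-sum gadget with the least
admissible $W$. This takes polynomial time. If the \textsc{Subset Sum}
instance has a solution, the first case holds by
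Lemmas~\ref{lem:subset-if} and~\ref{lem:stack-if}. Otherwise the second
case holds by Lemmas~\ref{lem:subset-only-if}
and~\ref{lem:stack-only-if}.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
approximates $u(I)$ within a factor smaller than the trivial factor $m$.

\section{Inseparable Couples}
\label{sec:couples}

Lemma~\ref{lem:unstable} gives $f(2)\le1/2$. We now show that
$f(2)\ge1/4$. The proof introduces a device that we use again in
Section~\ref{sec:bounded}. A resident wanted by many hospitals is
matched to several of them, so that we can later choose which one
takes it.

\begin{theorem}
\label{thm:couples}
Given an $\HRIC$ instance with $m$ hospitals, we can find in polynomial
time an assignment under which at least $m/4$ hospitals are content.
\end{theorem}
\begin{proof}
Let $\mu_0$ be given by Lemma~\ref{lem:base} with $\theta=k=2$.
Consider the pairs $(r,h)$ such that $r$ has size 1, $r$ desires $h$
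under $\mu_0$, and $h$ has unused capacity~1. Take a stable matching on
these pairs, with quota 2 for residents and quota 1 for hospitals. Call
a resident \emph{popular} if it has two partners, and let $n$ be the
number of popular residents.

We give each hospital at most one pointer. Suppose $h$ is matched to
$r$. If $r$ is popular, $h$ points to the other partner of $r$.
Otherwise $h$ points to the hospital of $r$ under $\mu_0$, if there is
one. Regard the pointers as the edges of a simple undirected graph on
all hospitals, and delete the at most $n$ hospitals that hold a popular
resident under $\mu_0$.

Each remaining component has at most one cycle and so is 3-colorable.
A component that contains a partner of a popular resident is a tree,
because the pointer of that partner has been deleted or is
reciprocated. So if $n'$ hospitals lie in components that are not
trees, then $2n\le m-n'$. Taking a largest color class in each
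component, with two colors for trees, gives an independent set $U$ with
\[
  |U|\ge\frac{m-n-n'}{2}+\frac{n'}{3}
     \ge\frac{m-n'}{4}+\frac{n'}{3}\ge\frac m4.
\]

We obtain $\mu$ from $\mu_0$ as follows. Each resident with a partner
in $U$ moves to that partner, which is unique since $U$ is independent.
Each other popular resident moves to one of its partners. Only
hospitals with unused capacity 1 gain a resident, and each gains at
most one, of size~1. So $\mu$ is an assignment.

Let $h$ belong to $U$. It loses no popular resident since it was not
deleted, and it loses no other resident since $U$ is independent.
Suppose $r$ desires $h$ under $\mu$, and hence under $\mu_0$. By
Lemma~\ref{lem:base}, the inequality in the definition of a content
hospital holds unless $r$ has size 1 and $h$ has unused capacity 1
under $\mu_0$. In that case $r$ is not matched to $h$, since it would
have moved to $h$. Nor does $r$ have two partners that it prefers to
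$h$, since it would have moved to one of them. By stability, $h$ has a
partner that it prefers to $r$. That partner has moved to $h$, so $h$
is filled by residents that it prefers to $r$. Thus $h$ is content.
\end{proof}

\section{Bounded Sizes}
\label{sec:bounded}

This section is devoted to the following theorem.

\begin{theorem}
\label{thm:bounded}
There is an absolute constant $\gamma>0$ such that, for all $k\ge2$,
every $\HRS$ instance with $m$ hospitals and sizes at most $k$ has an
assignment under which at least $\gamma m/(\log_2k)^9$ hospitals are
content.
\end{theorem}

In particular, an instance with $m\ge2$ hospitals and $u(I)=1$ has a
resident of size $2^{\Omega(m^{1/9})}$.

In Section~\ref{sec:shortlists} we select hospitals that have enough
spare capacity to take all of the shortlisted residents for which they
compete with each other. In Section~\ref{sec:scans} each selected
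hospital chooses residents against a private random simulation of the
others. In Section~\ref{sec:sampling} we find many hospitals whose
choices are compatible, and in Section~\ref{sec:assignment} we use the
other selected hospitals to make those choices correct.

Let $A$ be a sufficiently large absolute integer constant, and set
\[
  \lambda=\lfloor\log_2k\rfloor+2,\qquad L=A\lambda^2,\qquad
  d=A\lambda^3,\qquad K=\lambda d,\qquad p=\frac1{16\lambda^2}.
\]

\subsection{Shortlists}
\label{sec:shortlists}

Let $\mu_0$ be given by Lemma~\ref{lem:base} with $\theta=2k$, and let
$b(h)$ be the unused capacity of $h$ under $\mu_0$. A hospital that
nobody desires is content, so we may assume that at least $m/2$
hospitals are desired. Each of these has $1\le b(h)<2k$. Hence there
are a power of two $c\le2^{\lambda-1}$ and a set $H_0$ of at least
$m/(2\lambda)$ hospitals $h$ with $c\le b(h)<2c$.

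A pair $(r,h)$ is \emph{live} if $h$ is in $H_0$ and $r$ desires $h$
under $\mu_0$. For such a pair, $\Size{r}\le b(h)<2c$. A resident $r$
has \emph{class} $t$ if $2^t\le\Size{r}<2^{t+1}$. Only classes with
$2^t\le c$ occur in live pairs, and there are at most $\lambda$ of
them.

For each such class $t$, take a stable matching on the live pairs whose
resident has class $t$, with quota $L$ for residents and quota
$Q_t=4c/2^t$ for hospitals. The \emph{shortlist} $M_h$ is the set of
all partners of $h$ in these matchings. Thus
\[
  |M_h|\le8c\qquad\mbox{and}\qquad\Size{M_h}\le8\lambda c.
\]
A resident is \emph{popular} if it has $L$ partners. A live pair
$(r,h)$ is \emph{open} unless $r$ is popular and prefers all of its
partners to $h$. If $(r,h)$ is open, we also say that $r$ is open to
$h$. Matched pairs are open. By stability, the class-$t$ members of
$M_h$ are the $Q_t$ best class-$t$ residents open to $h$, or all of
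them if there are fewer.

\begin{lemma}
\label{lem:popular}
There is a set $H_1\subseteq H_0$ with $|H_1|\ge|H_0|/2$, and an
assignment $\mu_1$ obtained from $\mu_0$ by moving each popular
resident to one of its partners outside $H_1$.
\end{lemma}
\begin{proof}
Give each hospital of $H_0$ an independent uniform color from
$\{0,\ldots,\lambda-1\}\times\{0,1\}$. For a popular resident of class
$t$, consider the event that it has fewer than 8 partners of color
$(t,0)$ or fewer than 8 of color $(t,1)$. Each of these two counts has
mean $L/(2\lambda)\ge16$, so by the Chernoff bound the event has
probability at most $2e^{-L/(16\lambda)}=2e^{-A\lambda/16}$. It shares
variables with at most $8cL\le2^{\lambda+2}A\lambda^2$ such events. For
large $A$, the local lemma gives a coloring that avoids them all.

Choose $s$ in $\{0,1\}$ so that at most half of $H_0$ has second
coordinate $s$, and let $H_1$ be the rest of $H_0$. Any set $R$ of
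popular class-$t$ residents has at least $8|R|/Q_t$ partners of color
$(t,s)$. By Hall's theorem, we can send all popular class-$t$ residents
to such partners, with at most $\max(1,Q_t/8)$ going to each hospital
$h$. A single resident fits in $b(h)$. If $Q_t\ge8$, then $Q_t/8$ is an
integer, and that many class-$t$ residents have total size less than
$c\le b(h)$. So no capacity is exceeded.
\end{proof}

For $h$ in $H_1$, let $B_h=\Res{\mu_1}{h}$. This is the set of
residents of $h$ under $\mu_0$ that are not popular. Let $\Lost{h}$ be
the total size of the popular ones. The \emph{territory} of $h$ is the
disjoint union $N_h=B_h\cup M_h$. Each resident lies in at most $L$
territories, since a member of $B_h$ has at most $L-1$ partners.

\begin{lemma}
\label{lem:thin}
There is a set $H_2\subseteq H_1$ with $|H_2|\ge|H_1|/(128\lambda L)$
such that $\Lost{h}+\Size{X_h}\le c$ for all $h$ in $H_2$, where
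$X_h=N_h\cap\bigcup_{g\in H_2\setminus\{h\}}N_g$.
\end{lemma}
\begin{proof}
Each popular resident lies in $L$ shortlists, so
\[
  \sum_{h\in H_1}\Lost{h}\le8\lambda c|H_0|/L\le c|H_1|/4.
\]
For $g\ne h$, a member of $N_g\cap N_h$ lies in $M_g$ or $M_h$. Hence
the sum of $\Size{N_g\cap N_h}$ over ordered pairs of distinct
hospitals of $H_1$ is at most $16\lambda cL|H_1|$.

Sample each hospital of $H_1$ independently with probability
$\delta=1/(64\lambda L)$. Let the cost of a sampled hospital $h$ be
$\Lost{h}$ plus the sum of $\Size{N_g\cap N_h}$ over the other sampled
hospitals $g$. The expected total cost is at most
$\delta c|H_1|/4+16\delta^2\lambda cL|H_1|=\delta c|H_1|/2$. So the
expected number of sampled hospitals with cost at most $c$ is at least
$\delta|H_1|/2$. Let $H_2$ be the set of these hospitals in an outcome
where there are at least this many.
\end{proof}

\subsection{Scans}
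\label{sec:scans}

In Sections~\ref{sec:scans} and~\ref{sec:sampling}, the symbols $g$ and
$h$ range over $H_2$. Let $Z\subseteq X_h$, and let $O$ be a set of
residents open to $h$. We think of $Z$ as withheld from $h$ by its
competitors, and of $O$ as offered to $h$.

The \emph{scan of $h$ on $(Z,O)$} first takes $B_h\setminus Z$. It then
visits the residents open to $h$, from best to worst. Suppose it
reaches a resident $r$ of class $t$, and let $\rho$ be $\Capa{h}$ minus
the total size taken so far.
\begin{enumerate}
\item If $\rho\ge2^{t+1}$, then $r$ is \emph{claimed}. It is taken if
  and only if it is not in $Z$.
\item If $\Size{r}\le\rho<2^{t+1}$, then $r$ is \emph{borderline}. It
  is taken if and only if it is in $O$, in which case it is a
  \emph{pivot}.
\item If $\rho<\Size{r}$, then $r$ is \emph{skipped} and is not taken.
\end{enumerate}
The total size taken never exceeds $\Capa{h}$. The \emph{summary} of
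the scan is the pair $(C,P)$, where $C$ is the set of claimed residents
and $P$ is the set of pivots.

\begin{lemma}
\label{lem:scan}
Every scan of $h$ has $C\subseteq M_h$ and $|P|\le\lambda$. For fixed
$O$, the summary takes at most $e^{2\lambda^2}$ values as $Z$ varies.
\end{lemma}
\begin{proof}
Since $\rho$ never increases, the claimed class-$t$ residents form a
prefix of the class-$t$ residents open to $h$. Each claimed resident is
taken or lies in $Z\setminus B_h$. By Lemma~\ref{lem:thin},
\begin{align*}
  \Size{C}&\le\Capa{h}-\Size{B_h\setminus Z}+\Size{Z\setminus B_h}\\
          &=b(h)+\Lost{h}+\Size{Z}<3c.
\end{align*}
So the prefix has fewer than $Q_t$ members and lies in $M_h$. After a
class-$t$ pivot is taken, we have $\rho<2^t$. Hence each class has at
most one pivot.

A pivot is the first unclaimed member of $O$ of its size, since an
earlier one would be a second pivot of the same class. So, given $O$,
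the class-$t$ part of the summary is determined by the length of the
prefix and by the size of the pivot, if there is one. This leaves at
most $Q_t(2^t+1)\le8c$ possibilities per class. The total is at most
$(8c)^\lambda\le2^{\lambda(\lambda+2)}\le e^{2\lambda^2}$.
\end{proof}

A \emph{profile} for $h$ is a family $Y=(Y_g)_{g\ne h}$ with
$Y_g\subseteq M_g$. It withholds from $h$ the set
\[
  Z_h(Y)=\{r\in N_h\mid
  \mbox{$r\in Y_g$ for some $g$ that $r$ prefers to $h$}\}
  \subseteq X_h.
\]
Suppose we are given a distribution $\pi_g$ on subsets of $M_g$ for
each $g$, and a number $a_{r,h}$ in $[0,1]$ for each open pair. The
\emph{experiment of $h$} makes the following choices independently. For
each $g\ne h$, it draws $Y_g$ from $\pi_g$ with probability $1/d$ and
sets $Y_g=\emptyset$ otherwise. It puts each resident $r$ open to $h$
into $O_h$ with probability $a_{r,h}$. It then runs the scan of $h$ on
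$(Z_h(Y),O_h)$, whose summary we denote by $(C_h,P_h)$.

Let $q_{r,h}$ be the probability that $r$ is borderline in this
experiment. For pairs that are not open, put $a_{r,h}=q_{r,h}=0$.
Whether $r$ is borderline does not depend on whether $r$ is in $O_h$,
so $\Pr[r\in P_h]=a_{r,h}q_{r,h}$. For an open pair $(r,h)$, let
$s_{r,h}$ be the sum of $q_{r,g}$ over all $g$ that $r$ prefers to $h$.

\begin{lemma}
\label{lem:fixed}
The distributions and numbers can be chosen so that each $C_h$ has
distribution $\pi_h$, and so that each open pair has $a_{r,h}=1$ if
$s_{r,h}<K$ and $a_{r,h}=0$ if $s_{r,h}>K$.
\end{lemma}
\begin{proof}
The possible choices $(\pi,a)$ form a product of simplices and
intervals. The numbers $s_{r,h}$ and the distributions of the sets
$C_h\subseteq M_h$ are polynomial functions of $(\pi,a)$. Map $(\pi,a)$
to the set of all $(\pi',a')$ such that $\pi'_h$ is the distribution of
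$C_h$, $a'_{r,h}=1$ if $s_{r,h}<K$, and $a'_{r,h}=0$ if $s_{r,h}>K$.
This correspondence has a closed graph and nonempty convex values, so
Kakutani's theorem applies.
\end{proof}

Fix such a choice. Call a resident $r$ \emph{crowded} if
$\sum_hq_{r,h}\ge K$.

\begin{lemma}
\label{lem:crowded}
We can give each crowded resident $r$ a set $D_r\subseteq H_2$ of $d$
hospitals to which it is open, so that the following conditions hold.
\begin{enumerate}
\item The sets $D_r$ are pairwise disjoint.
\item Every resident $r$ satisfies $\sum_h\Pr[r\in P_h]\le K+1$.
\item If $a_{r,h}<1$ and $q_{r,h}>0$, then $r$ is crowded. Moreover, it
  prefers to $h$ every hospital in $D_r$ and every $g\ne h$ with
  $a_{r,g}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For crowded $r$, let $E_r$ be the set of all $h$ such that $(r,h)$ is
open and $s_{r,h}<K$. Among the hospitals of $H_2$ to which $r$ is
open, $E_r$ is an initial segment in the order of $r$, and
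\[
  \sum_{h\in E_r}\Pr[r\in P_h]=\sum_{h\in E_r}q_{r,h}\ge K.
\]
Each hospital has at most $\lambda$ pivots. So for every set $R$ of
crowded residents, $|\bigcup_{r\in R}E_r|\ge K|R|/\lambda=d|R|$. Hall's
theorem gives pairwise disjoint sets $D_r\subseteq E_r$ of cardinality
$d$.

For~(2), let $h$ be the worst hospital for $r$ with $a_{r,h}>0$, if
there is one. The sum is at most $s_{r,h}+q_{r,h}\le K+1$.

For~(3), note that $a_{r,h}<1$ implies $s_{r,h}\ge K$. So $r$ is
crowded and prefers all of $E_r$ to $h$. If $r$ is open to $g$ and
prefers $h$ to $g$, then $s_{r,g}\ge s_{r,h}+q_{r,h}>K$, and hence
$a_{r,g}=0$.
\end{proof}

\subsection{Sampling}
\label{sec:sampling}

We now make the following random choices, all independently. Each
hospital of $H_2$ runs its experiment, joins a set $S$ with probability
$p$, and becomes \emph{active} with probability $1/d$. The active
members of $S$ are called \emph{candidates}. Let $Y^*_g$ be $C_g$ if
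$g$ is active and $\emptyset$ otherwise.

For each crowded resident $r$, we choose a \emph{host} in $D_r$. If
$D_r$ contains an inactive member of $S$, we choose one. Otherwise we
choose any member of $D_r$ and call it an \emph{irregular} host.

A candidate $h$ is \emph{successful} if the following conditions hold.
\begin{enumerate}
\item[(a)] The territory $N_h$ contains no crowded resident.
\item[(b)] Neither $h$ nor any $g$ with $N_g\cap N_h\ne\emptyset$ is an
  irregular host.
\item[(c)] For every other candidate $g$, the set $P_h$ is disjoint
  from $N_g\cup P_g$.
\item[(d)] There is a profile $Y^h$, of positive probability in the
  experiment of $h$, such that $Y^h_g=Y^*_g$ for all $g$ in
  $S\setminus\{h\}$, and the scan of $h$ on $(Z_h(Y^h),O_h)$ has summary
  $(C_h,P_h)$.
\end{enumerate}

\begin{lemma}
\label{lem:success}
The expected number of successful candidates is at least $p|H_2|/(4d)$.
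\end{lemma}
\begin{proof}
By Lemma~\ref{lem:crowded}(1), there are at most $|H_2|/d$ crowded
residents. Each lies in at most $L\le d/2$ territories, so at least
half of the hospitals of $H_2$ satisfy~(a). Fix such a hospital $h$,
and condition on its being a candidate, which has probability $p/d$. It
suffices to show that each of (b), (c), and~(d) then fails with
probability at most $1/8$.

Since $|X_h|\le c$, condition~(b) concerns at most $cL+1$ hospitals.
Each of them lies in at most one set $D_r$. Each member of $D_r$ other
than $h$ is, independently, an inactive member of $S$ with probability
at least $p/2$. So for large $A$, condition~(b) fails with probability
at most
\[
  (cL+1)e^{-p(d-1)/2}\le2^\lambda A\lambda^2e^{-A\lambda/64}\le1/8.
\]

For~(c), fix the outcome of the experiment of $h$. Each of its at most
$\lambda$ pivots lies in at most $L$ territories. By
Lemma~\ref{lem:crowded}(2), each is a pivot of at most $K+1$ other
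hospitals in expectation. Candidacy is independent of the experiments,
so~(c) fails with probability at most
\[
  \lambda(L+K+1)p/d\le2\lambda Kp/d=1/8.
\]

For~(d), fix $O_h$. By Lemma~\ref{lem:fixed}, $(Y^*_g)_{g\ne h}$ is an
independent copy of the profile drawn by $h$, and $S\setminus\{h\}$ is
independent of the two profiles. Apply Lemma~\ref{lem:entropy} to the
function that maps a profile to the resulting summary. By
Lemma~\ref{lem:scan}, condition~(d) fails with probability at most
$2\lambda^2p=1/8$.
\end{proof}

\subsection{The Assignment}
\label{sec:assignment}

Fix an outcome of positive probability in which the set $U$ of
successful candidates has at least $p|H_2|/(4d)$ members. For $h$ in
$U$, fix a profile $Y^h$ as in~(d) and write $Z_h$ for $Z_h(Y^h)$. From
now on, ``the scan of $h$'' means its scan on $(Z_h,O_h)$. This scan
takes the set
\[
  T_h=\bigl((B_h\cup C_h)\setminus Z_h\bigr)\cup P_h.
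\]
We define $\mu$ by applying to each resident $r$ the first of the
following rules that is applicable.
\begin{enumerate}
\item If $r$ is in $P_h$ for some $h$ in $U$, assign $r$ to $h$.
  By~(c), this $h$ is unique.
\item If $r$ is in $B_h\cup C_h$ for some $h$ in $U$, let $h$ be the
  best such hospital for $r$. If $r$ is not in $Z_h$, assign it to $h$.
  Otherwise, assign it to some $g$ that $r$ prefers to $h$ and for
  which $r$ is in $Y^h_g$. We call such a $g$ a \emph{helper}.
\item If $r$ is crowded, assign it to its host.
\item Otherwise, treat $r$ as in $\mu_1$.
\end{enumerate}
For $h$ in $U$, Rule~1 does not apply to any member of $B_h\cup C_h$.
Indeed, such a resident is not a pivot of $h$, and since it lies in
$N_h$, condition~(c) shows that it is not a pivot of another member of
$U$.

\begin{lemma}
\label{lem:valid}
The rules define an assignment, and $\Res{\mu}{h}=T_h$ for all $h$ in
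$U$.
\end{lemma}
\begin{proof}
We first show that the helpers, the hosts, and the members of $U$ form
three disjoint sets. A host is inactive or irregular, so it is not in
$U$. Let $g$ be a helper, with $r$ and $h$ as in Rule~2. If $g$ were in
$U$, then $r$ would lie in $Y^h_g=C_g$, contrary to the choice of $h$.
Since $r$ lies in $N_g\cap N_h$, condition~(b) shows that $g$ is not an
irregular host. Any other host $g'$ is an inactive member of $S$ and
has $Y^h_{g'}=\emptyset$, so it differs from $g$.

Let $h$ belong to $U$. Every member of $\Res{\mu_1}{h}=B_h$ is handled
by Rule~2, and $h$ is neither a helper nor a host. Hence
$\Res{\mu}{h}\subseteq T_h$. Conversely, Rule~1 assigns $P_h$ to $h$.
Let $r$ belong to $(B_h\cup C_h)\setminus Z_h$, and let $g$ be a member
of $U$ that $r$ prefers to $h$. Then $r$ is not in $C_g=Y^h_g$, since
it is not in $Z_h$. It is not in $B_g$ either, since under $\mu_0$ it
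is assigned to $h$ or desires $h$. So Rule~2 assigns $r$ to $h$. Thus
$\Res{\mu}{h}=T_h$, which respects the capacity of $h$.

Apart from members of $B_g$, a helper $g$ holds only members of $X_g$,
whose total size is at most $c\le b(g)$. Apart from members of $B_g$, a
host $g$ holds at most one resident, whose size is at most $b(g)$.
Every other hospital outside $U$ holds a subset of its residents under
$\mu_1$. So no capacity is exceeded.
\end{proof}

\begin{lemma}
\label{lem:content}
Every hospital in $U$ is content under $\mu$.
\end{lemma}
\begin{proof}
Under $\mu$, each resident is treated as in $\mu_0$ or is assigned to a
hospital to which it is open. The second alternative holds for every
popular resident, since a popular resident lies in no set $B_h$ and is
assigned to a partner by $\mu_1$.

Let $h$ belong to $U$, and suppose $r$ desires $h$ under $\mu$. Then
$r$ desires $h$ under $\mu_0$, so $(r,h)$ is live. If $r$ is popular,
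its hospital under $\mu$ is at least as good as its worst partner, so
it prefers $h$ to that partner. Hence $(r,h)$ is open in any case, and
the scan of $h$ visits $r$. By Lemma~\ref{lem:valid}, the scan does not
take $r$. We consider three cases.

Case~1: $r$ is claimed. Then Rule~2 assigns $r$ to $h$ or to a hospital
that $r$ prefers to $h$, a contradiction.

Case~2: $r$ is borderline. Then $r$ is not in $O_h$. Both $Y^h$ and
$O_h$ have positive probability in the experiment of $h$, where the
profile and the offered set are independent. Hence $a_{r,h}<1$ and
$q_{r,h}>0$. By Lemma~\ref{lem:crowded}(3), $r$ is crowded. By~(a), it
lies in no territory of a member of $U$, so it is assigned by Rule~1 or
Rule~3. Its hospital is therefore some $g\ne h$ with $a_{r,g}>0$, or a
member of $D_r$. By Lemma~\ref{lem:crowded}(3) again, $r$ prefers that
hospital to $h$, a contradiction.

Case~3: $r$ is skipped. Then $\Size{r}$ plus the size taken before the
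visit to $r$ exceeds $\Capa{h}$. The residents taken before that visit
lie in $\Res{\mu}{h}$, and $h$ prefers each of them to $r$. For members
of $B_h$ this follows from Lemma~\ref{lem:base}(1), and for the others
from the order of the scan. This is the inequality required of a
content hospital.
\end{proof}

By Lemmas~\ref{lem:popular}, \ref{lem:thin}, and~\ref{lem:success},
\[
  |U|\ge\frac{p}{4d}\cdot\frac1{128\lambda L}\cdot\frac12\cdot
  \frac{m}{2\lambda}=\frac{m}{2^{15}A^2\lambda^9}.
\]
Since $\lambda\le3\log_2k$, Lemmas~\ref{lem:valid}
and~\ref{lem:content} complete the proof of Theorem~\ref{thm:bounded}.

\section{Concluding Remarks}
\label{sec:concluding-remarks}

With unrestricted sizes, the nonexistence and hardness results of Hu
and Plaxton extend from one blocked hospital to all hospitals but one.
For inseparable couples no such extension is possible, since a quarter
of the hospitals can always be made content. For sizes at most $k$, the
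fraction that can be guaranteed decays polylogarithmically in $k$.

We have not determined the exponent of the logarithm, which lies
between 1 and 9, or the value of $f(2)$, which lies between $1/4$ and
$1/2$. Our proof of Theorem~\ref{thm:bounded} uses a fixed-point
theorem, and we do not know whether an assignment with the same
guarantee can be found in polynomial time.

\end{document}
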